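\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\BB}{\mathcal B}
\newcommand{\EE}{\mathcal E}
\newcommand{\NN}{\mathcal N}
\newcommand{\PP}{\mathcal P}
\newcommand{\TT}{\mathcal T}

\begin{document}

\title{Convergence and perpetual motion of Krasovsky solutions\\
in nearest-neighbor opinion dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ agents with opinions in $\R^n$, each attracted in continuous time by its single nearest neighbor. Caratheodory solutions of this discontinuous system are known to converge to clusters, while Krasovsky solutions may rest at other equilibria. We ask whether Krasovsky solutions have to come to rest at all. We prove that all of them converge if and only if $n=1$ or $N\leq 8$; in every other case there are nonconstant periodic solutions. Moreover, if $n\geq 2$ and $N\geq 6n+2$, every bounded Lipschitz curve is the trajectory of one agent in some Krasovsky solution. Perpetual motion requires a circulation of influence along cycles of tied agents: for all $n$ and $N$, a solution converges if its interaction weights asymptotically satisfy Kolmogorov's reversibility criterion.
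\end{abstract}

\section{Introduction and summary of results}

Models of opinion dynamics describe how a population organizes itself when each individual reacts to a few others. A basic question about any such model is whether opinions eventually stop changing. When the choice of partners depends on the opinions, the model is an Ordinary Differential Equation with discontinuous right-hand side, and the question has one version for each concept of solution. Caratheodory solutions satisfy the equation at almost every time. Krasovsky solutions may also slide along the discontinuities, mixing the velocities found nearby; they describe the motions that survive in the limit of vanishing measurement errors \cite{Filippov,Hajek}.

In the \emph{metric} bounded confidence model, agents interact when their distance is below a threshold \cite{BHT,HK}. For this model the concept of solution has no effect on convergence, since all Krasovsky solutions converge to clusters \cite{CF,PR}. In the \emph{topological} model \cite{Aydogdu}, each agent follows its $\kappa$ nearest neighbors, and influence need not be reciprocal. For $\kappa=1$, convergence to clusters was proved for piecewise classical solutions on the line in \cite{CFR}, and for Caratheodory solutions in any dimension by Ceragioli, Frasca, Piccoli and Rossi \cite{CFPR}. The interaction graphs of Caratheodory solutions are further studied in \cite{FR}.

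Much less is known about Krasovsky solutions with $\kappa=1$. Section~4 of \cite{CFPR} gives an equilibrium in which one agent stays halfway between two clusters, and a solution along which the Lyapunov function of the Caratheodory case increases. Both examples converge. They suggest that sliding only adds some possible limits, and that a better Lyapunov function remains to be found. This leads to the question of the present paper, which we have not seen raised: \emph{do Krasovsky solutions with one neighbor converge at all and, if not, how can an opinion move?}

We determine exactly for which dimensions and population sizes all solutions converge. We also show that, in dimension at least two and with enough agents, the trajectory of an individual obeys no law except being bounded and Lipschitz continuous. Thus convergence itself depends on the concept of solution. In this respect our examples differ from the recent counterexamples for heterogeneous Hegselmann--Krause models \cite{ET,HOW}, which are in discrete time and have unique trajectories.

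Our proofs borrow several ideas. The convergence proof uses Kolmogorov's criterion for reversible Markov chains \cite{Kelly} and Connelly's energy argument for the rigidity of spider webs \cite{Connelly}. Related balance conditions describe the critical configurations of hard spheres \cite{BBK}, and the opposite law, in which agents flee their nearest neighbor, is studied by nonsmooth Lyapunov methods in \cite{CB}. General results on cut-balanced interactions \cite{HT} do not apply here, because agents may follow a cluster that ignores them. The non-convergent solutions rely on two known phenomena: sliding along an intersection of discontinuity surfaces can be underdetermined \cite{AS}, and a packing of balls can move collectively although no ball can move alone \cite{TS}. Drawing curves with linkages goes back to Kempe \cite{Kempe}, although we do not use his theorem.

\subsection{Mathematical model and main results}

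Let $V=\{1,\ldots,N\}$, with $N\geq2$, and let $x_i\in\R^n$ be the opinion of agent $i$. We set
\[
r_i(x)=\min_{j\neq i}\|x_j-x_i\|,\qquad
A_i(x)=\{j\neq i:\|x_j-x_i\|=r_i(x)\},
\]
and we let $\Gamma_x(i)$ be the smallest index in $A_i(x)$. The topological model with one neighbor is
\begin{equation}\label{eq:model}
\dot x_i=f_i(x):=a(r_i(x))\,(x_{\Gamma_x(i)}-x_i),\qquad i\in V.
\end{equation}
Throughout the paper, $a:[0,+\infty)\to[0,+\infty)$ is any function with the properties required in \cite{CFPR}: it is Lipschitz continuous, nondecreasing, and positive on $(0,+\infty)$. Solutions are defined on $[0,+\infty)$. We consider property P3) of \cite{CFPR}, together with a weaker one.
\begin{itemize}
\item[{\bf P3)}] {\bf Convergence to cluster points.} Every solution has a limit $x^\infty$, and $r_i(x^\infty)=0$ for all $i\in V$.
\item[{\bf P4)}] {\bf Convergence.} Every solution has a limit as $t\to+\infty$.
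\end{itemize}

\begin{theorem}[Threshold for convergence]\label{t-threshold}
Krasovsky solutions of \eqref{eq:model} satisfy P4) if and only if $n=1$ or $N\leq8$. If $n\geq2$ and $N\geq9$, there exists a nonconstant periodic Krasovsky solution.
\end{theorem}

The positive part follows from a criterion that holds for all $n$ and $N$. A \emph{weight matrix at $x$} is a nonnegative matrix $p=(p_{ij})_{i,j\in V}$ with unit row sums, such that $p_{ij}=0$ whenever $j\notin A_i(x)$. For almost every $t$, a Krasovsky solution satisfies
\begin{equation}\label{eq:weights}
\dot x_i=a(r_i(x))\sum_{j\in V}p_{ij}(t)\,(x_j-x_i),\qquad i\in V,
\end{equation}
for some weight matrix $p(t)$ at $x(t)$; see Proposition~\ref{p-K}. We define the \emph{circulation} of $p$ on a set $S\subseteq V$ as
\[
\chi_S(p)=\max\big|\,p_{i_1i_2}p_{i_2i_3}\cdots p_{i_\ell i_1}-p_{i_2i_1}p_{i_3i_2}\cdots p_{i_1i_\ell}\big|,
\]
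where the maximum is over all $\ell\geq3$ and all distinct $i_1,\ldots,i_\ell\in S$. If $|S|\leq 2$, we set $\chi_S(p)=0$. The condition $\chi_S(p)=0$ is Kolmogorov's criterion.

Given a solution, we call agent $i$ \emph{settled} if $\liminf_{t\to+\infty}r_i(x(t))=0$, and \emph{undecided} otherwise. The set of undecided agents is denoted by $U$.

\begin{theorem}[Convergence without circulation]\label{t-circulation}
Let $x(\cdot)$ be a Krasovsky solution of \eqref{eq:model}.
\begin{itemize}
\item[(i)] Each settled agent converges. The set $C\subset\R^n$ of their limits is nonempty and satisfies $2|C|+|U|\leq N$. All accumulation points of each $x_i(\cdot)$ belong to the convex hull of $C$.
\item[(ii)] If the weights in \eqref{eq:weights} can be chosen so that $\chi_U(p(t))\to0$ as $t\to+\infty$ outside a null set of times, then $x(t)$ converges to a Krasovsky equilibrium.
\item[(iii)] The hypothesis of (ii) holds if $|U|\leq2$, or if $C$ is contained in a line.
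\end{itemize}
\end{theorem}

Our last result describes what one agent can do when circulation is present.

\begin{theorem}[Trajectories of one agent]\label{t-universal}
Let $n\geq2$ and $N\geq6n+2$. A curve $\gamma:[0,+\infty)\to\R^n$ is the component $x_1(\cdot)$ of some Krasovsky solution of \eqref{eq:model} if and only if it is bounded and Lipschitz continuous. Moreover, for each $M>0$, a single initial condition produces all curves with $\gamma(0)=0$, $\sup_t\|\gamma(t)\|\leq M$ and Lipschitz constant at most $M$.
\end{theorem}

Table~\ref{tab} collects the results on P3) and P4).

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Solutions of \eqref{eq:model} & P3) & P4)\\
\hline
Caratheodory, all $n$ and $N$ & Yes, \cite{CFPR} & Yes, \cite{CFPR}\\
\hline
Krasovsky, $N\leq4$ & Yes, Rem.~\ref{r-five} & Yes, Rem.~\ref{r-five}\\
\hline
Krasovsky, $5\leq N\leq8$ & No, \cite{CFPR} & Yes, Prop.~\ref{p-conv}--\ref{p-small}\\
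\hline
Krasovsky, $N\geq9$, $n=1$ & No, \cite{CFPR} & Yes, Prop.~\ref{p-conv}--\ref{p-small}\\
\hline
Krasovsky, $N\geq9$, $n\geq2$ & No, \cite{CFPR} & No, Ex.~\ref{ex-nine}\\
\hline
\end{tabular}
\caption{Asymptotic properties of the topological model with one neighbor.}
\label{tab}
\end{table}

\begin{remark}[Exceptional initial data]
By \cite[Theorems 1 and 2]{CFPR}, for almost every initial condition the Krasovsky solution is unique, is a Caratheodory solution, and converges. Hence our non-convergent solutions start from a set of measure zero.
\end{remark}

\section{Krasovsky solutions: definitions and basic facts}

We write $B(x,\delta)$ for the open Euclidean ball, and $co$ and $\overline{co}$ for the convex hull and its closure. We will often use the following standard fact.
\begin{itemize}
\item[{\bf (D)}] Two Lipschitz functions of time have the same derivative at almost every time at which they have the same value.
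\end{itemize}

\subsection{Solutions and weights}

\begin{definition}[Notions of solution]
A locally absolutely continuous curve $x(\cdot)$ is a Caratheodory solution if $\dot x=f(x)$ almost everywhere. It is a Krasovsky solution if, almost everywhere,
\[
\dot x\in K(x):=\bigcap_{\delta>0}\overline{co}\,f(B(x,\delta)).
\]
A point $x$ is a Krasovsky equilibrium if $0\in K(x)$.
\end{definition}

Krasovsky solutions exist from every initial condition, and the convex hull of the opinions does not grow along them \cite[Theorems 1 and 2]{CFPR}. Since $f$ is locally bounded, every Krasovsky solution is bounded and Lipschitz continuous on $[0,+\infty)$.

\begin{prop}[Admissible velocities]\label{p-K}
For each $v\in K(x)$ there is a weight matrix $p$ at $x$ such that $v_i=a(r_i(x))\sum_jp_{ij}(x_j-x_i)$ for all $i\in V$.
\end{prop}

\begin{proof}
For a map $\Gamma:V\to V$, the vector field $f^\Gamma_i(y)=a(\|y_{\Gamma(i)}-y_i\|)(y_{\Gamma(i)}-y_i)$ is continuous. If $y$ is close to $x$, then $A_i(y)\subseteq A_i(x)$ for all $i$. Thus $f(y)=f^\Gamma(y)$ for one of the finitely many maps with $\Gamma(i)\in A_i(x)$ for all $i$. It follows that $K(x)$ lies in the convex hull of the corresponding vectors $f^\Gamma(x)$.
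\end{proof}

The converse is not claimed, since the choices of different agents are not independent. We return to this point in Section~\ref{s-frames}.

We call $(i,j)$ an \emph{arc} of a weight matrix $p$ at $x$ if $p_{ij}>0$. The definitions give
\begin{equation}\label{eq:mono}
p_{ij}>0\quad\Longrightarrow\quad r_j(x)\leq\|x_i-x_j\|=r_i(x).
\end{equation}
Moreover, if $p^\nu$ is a weight matrix at $x^\nu$ and $(x^\nu,p^\nu)\to(y,p)$, then $p$ is a weight matrix at $y$.

\subsection{Settled and undecided agents}

The distances $r_i$ may increase along a Krasovsky solution. The next lemma replaces their monotonicity.

\begin{lemma}[Close agents are trapped]\label{l-trap}
Let $x(\cdot)$ be a Krasovsky solution, let $i\neq j$ and $t\geq s\geq0$, and set $z=x_i(s)$. Then
\[
\max\{\|x_i(t)-z\|,\|x_j(t)-z\|\}\leq4^{N-2}\|x_i(s)-x_j(s)\|.
\]
\end{lemma}

\begin{proof}
Define the Lipschitz functions
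\[
R_S(t)=\max_{l\in S}\|x_l(t)-z\|,\qquad
\Psi(t)=\min_{\{i,j\}\subseteq S\subseteq V}4^{-|S|}R_S(t).
\]
Consider a time with $\Psi>0$, a minimizing set $S$, and $l\in S$ with $\|x_l-z\|=R_S$. For $h\notin S$, minimality gives $R_{S\cup\{h\}}\geq4R_S$, hence $\|x_h-z\|\geq 4R_S$ and $\|x_h-x_l\|\geq3R_S$. On the other hand, $S$ has a member other than $l$, and its distance from $x_l$ is at most $2R_S$. Therefore $A_l(x)\subseteq S$, and \eqref{eq:weights} gives $(x_l-z)\cdot\dot x_l\leq0$.

By (D), we have $\dot\Psi\leq0$ almost everywhere on $\{\Psi>0\}$, and $\dot\Psi=0$ almost everywhere on $\{\Psi=0\}$. We conclude that
\[
4^{-N}R_{\{i,j\}}(t)\leq\Psi(t)\leq\Psi(s)\leq4^{-2}\|x_i(s)-x_j(s)\|.\qedhere
\]
\end{proof}

In particular, an undecided agent has $r_i(x(t))>0$ at all times. The following proposition contains part (i) of Theorem~\ref{t-circulation}.

\begin{prop}[Clusters]\label{p-settled}
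Along a Krasovsky solution, each settled agent $i$ has a limit $x_i^\infty$, which it shares with another settled agent. In particular, $r_i(x(t))\to0$ and $2|C|+|U|\leq N$. Moreover, $C\neq\emptyset$ and the accumulation points of all agents belong to $co(C)$.
\end{prop}

\begin{proof}
If $i$ is settled, there exist $j\neq i$ and $s_\nu\to+\infty$ with $\|x_i(s_\nu)-x_j(s_\nu)\|\to0$. By Lemma~\ref{l-trap}, the curves $x_i$ and $x_j$ satisfy the Cauchy condition at infinity and have the same limit.

Fix now $z\in\R^n$ and set $R(t)=\max_l\|x_l(t)-z\|$. If $l$ attains the maximum, then $\|x_j-z\|^2\leq\|x_l-z\|^2$ for all $j$, that is,
\[
2(x_l-z)\cdot(x_j-x_l)\leq-\|x_j-x_l\|^2.
\]
By (D) and \eqref{eq:weights}, at almost every time and for every maximizer $l$ we have
\[
\frac{d}{dt}R^2\leq-a(r_l)\,r_l^2.
\]
Thus $R$ is nonincreasing. Since $R^2\geq 0$, the maximum cannot be attained by an undecided agent at all large times. Some settled agent therefore attains it along a sequence of times tending to infinity. This gives $C\neq\emptyset$ and $\lim R(t)=\max_{c\in C}\|c-z\|$. Since $z$ is arbitrary, the accumulation points of all agents belong to every closed ball containing $C$. The intersection of these balls is $co(C)$.
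\end{proof}

\begin{remark}[Threshold for P3)]\label{r-five}
If $|C|=1$, all agents converge to the same point and $U=\emptyset$. Thus an undecided agent requires $N\geq5$, and Krasovsky solutions satisfy P3) for $N\leq4$. For $N\geq5$ they do not, because of the equilibrium $(-1,1,0,1,-1)$ of \cite[Section 4.1]{CFPR}, with any further agents placed at $1$.
\end{remark}

\section{Convergence of solutions}

In this section we fix a Krasovsky solution $x(\cdot)$, together with the set $U$ and the limits $x_j^\infty$ of the settled agents. The $\omega$-limit set of the solution is contained in
\[
Q=\{y\in\R^{nN}:\ y_j=x_j^\infty\text{ for }j\notin U,\quad r_i(y)>0\text{ for }i\in U\}.
\]
We first show that, without circulation, undecided agents can be at rest in only finitely many ways. We then show that they slow down one after another, in increasing order of $r_i$.

\subsection{Balanced configurations}

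Let $y\in Q$, and let $p$ be a weight matrix at $y$ with $\chi_U(p)=0$. The \emph{classes} of $p$ are the strongly connected components of the graph formed by $U$ and the arcs of $p$ within $U$. We list them so that each arc leaving a class ends in an earlier class or at a settled agent. By \eqref{eq:mono}, all arcs issuing from the agents of a class have the same length in $y$, and this length is positive.

On each class $D$ there are numbers $\mu_i>0$ such that
\begin{equation}\label{eq:balance}
\mu_ip_{ij}=\mu_jp_{ji}\qquad\text{for all }i,j\in D.
\end{equation}
This is Kolmogorov's argument, which we recall. Each arc within $D$ lies on a simple directed cycle. Either this cycle has length two or $\chi_U(p)=0$ applies to it; in both cases the reverse arc is present. The antisymmetric function $\log(p_{ij}/p_{ji})$ has zero sum along every cycle in $D$, so it has the form $\log\mu_j-\log\mu_i$.

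Let $\EE_D$ be the set of unordered pairs $\{i,j\}$ with $i\in D$ and $p_{ij}>0$. To such a pair we assign $c_{ij}=\mu_ip_{ij}>0$, which is unambiguous by \eqref{eq:balance}. The \emph{energy} of the class is the quadratic form
\[
E_D(z)=\frac12\sum_{\{i,j\}\in\EE_D}c_{ij}\|z_i-z_j\|^2,\qquad z\in\R^{nN}.
\]
It satisfies
\begin{equation}\label{eq:grad}
\nabla_{z_i}E_D(z)=-\mu_i\sum_{j\in V}p_{ij}(z_j-z_i)\qquad\text{for }i\in D.
\end{equation}

\begin{definition}[Balanced tuples]\label{d-bal}
For $S\subseteq U$, let $\BB_S$ be the set of tuples $(y_i)_{i\in S}$, where $y\in Q$ admits a weight matrix $p$ such that:
\begin{itemize}
\item[i)] $\chi_U(p)=0$, and no arc goes from $S$ to $U\setminus S$;
\item[ii)] $\sum_jp_{ij}(y_j-y_i)=0$ for all $i\in S$.
\end{itemize}
\end{definition}

Although the weights vary in a continuum, a balanced tuple is determined by its arcs. The proof adapts the spider web argument of \cite{Connelly}.

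\begin{prop}[Finiteness]\label{p-finite}
For each $S\subseteq U$, the set $\BB_S$ is finite.
\end{prop}

\begin{proof}
Let $(y,p)$ and $(y',p')$ satisfy Definition~\ref{d-bal} and have the same arcs issuing from $S$. It is enough to prove that $h=y'-y$ vanishes on $S$. It vanishes on $V\setminus U$ by definition of $Q$.

By i), the set $S$ is a union of classes, which are the same for $p$ and $p'$. We treat them in order. Let $D$ be one of them, and assume that $h_j=0$ whenever $j\notin D$ is the end of an arc from $D$. The pairs in $\EE_D$ have a common length $r>0$ in $y$, and a common length $r'>0$ in $y'$. Exchanging the two configurations if necessary, we assume $r'\leq r$. The energy $E_D$ built from $p$ then satisfies $E_D(y')\leq E_D(y)$.

By ii) and \eqref{eq:grad}, we have $\nabla_{z_i}E_D(y)=0$ for $i\in D$. Hence the linear term in the expansion of $E_D(y+h)$ vanishes, and
\[
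E_D(y')=E_D(y)+E_D(h).
\]
It follows that $E_D(h)=0$, so $h_i=h_j$ for all $\{i,j\}\in\EE_D$. This gives $h=0$ on $D$, provided that some arc leaves $D$. If no arc left $D$, Euler's identity would give $2E_D(y)=\sum_{i\in D}y_i\cdot\nabla_{z_i}E_D(y)=0$, contradicting $r>0$.
\end{proof}

Consider the finite subset of $\R^n$ formed by $C$ and by the components of all tuples in all the sets $\BB_S$. We denote by $Z$ the finite set of distances between its points.

\subsection{P4) Convergence without circulation}

Assume that $m=|U|\geq1$. Let
\[
0<\rho_1(t)\leq\ldots\leq\rho_m(t)
\]
be the numbers $r_i(x(t))$, $i\in U$, in increasing order. They are Lipschitz functions. Set $S_0(t)=\emptyset$ and $S_k(t)=\{i\in U:r_i(x(t))\leq\rho_k(t)\}$ for $1\leq k\leq m$. For $0\leq k\leq m$, define the bounded measurable function
\[
w_k(t)=\max\{\|\dot x_i(t)\|:\ i\in S_k(t)\cup(V\setminus U)\}.
\]
By (D), there is a set $\TT$ of times, of full measure, on which $x$ and all $\rho_k$ are differentiable, \eqref{eq:weights} holds, and
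\begin{equation}\label{eq:tie}
\|x_i-x_j\|=\rho_k\quad\Longrightarrow\quad(x_i-x_j)\cdot(\dot x_i-\dot x_j)=\rho_k\dot\rho_k.
\end{equation}
Take $i\in U$ with $r_i=\rho_k$, and an arc $(i,j)$. By \eqref{eq:mono}, agent $j$ is settled or belongs to $S_k(t)$. Thus \eqref{eq:tie} gives
\begin{equation}\label{eq:rhow}
|\dot\rho_k|\leq2w_k\qquad\text{on }\TT.
\end{equation}

The next lemma is the main step. If the agents below the level $\rho_k$ are almost at rest, then either $\rho_k$ decreases at a definite rate, or the agents at this level are almost at rest too.

\begin{lemma}[Descent or balance]\label{l-key}
Assume that $\chi_U(p(t))\to0$ as $t\to+\infty$ in $\TT$. For each $k\in\{1,\ldots,m\}$ and $\eps>0$ there is $\eta>0$ with the following property. If
\[
t\in\TT,\qquad t\geq1/\eta,\qquad w_{k-1}(t)\leq\eta,\qquad\dot\rho_k(t)\geq-\eta,
\]
then $w_k(t)\leq\eps$, the tuple $(x_i(t))_{i\in S_k(t)}$ is within distance $\eps$ of $\BB_{S_k(t)}$, and $\rho_k(t)$ is within distance $\eps$ of $Z$.
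\end{lemma}

\begin{proof}
Otherwise, there are times $t_\nu$ that satisfy the hypotheses with $\eta=1/\nu$ and violate the conclusion. Passing to a subsequence, we assume that $S=S_k(t_\nu)$ and $S'=S_{k-1}(t_\nu)$ do not depend on $\nu$, and that
\[
x(t_\nu)\to y\in Q,\qquad p(t_\nu)\to p,\qquad\dot x(t_\nu)\to v,\qquad\rho_k(t_\nu)\to r>0.
\]
Then $p$ is a weight matrix at $y$, with $\chi_U(p)=0$, and
\begin{equation}\label{eq:v}
v_i=a(r_i(y))\sum_jp_{ij}(y_j-y_i)\qquad\text{for all }i\in V.
\end{equation}
By \eqref{eq:mono}, the matrices $p(t_\nu)$ have no arc from $S$ to $U\setminus S$, and none from $S'$ to $U\setminus S'$. The same is true of $p$, so $S$ and $S'$ are unions of classes of $p$. Since $w_{k-1}(t_\nu)\to0$, the vector $v$ vanishes on $S'\cup(V\setminus U)$.

Each $i\in S\setminus S'$ satisfies $r_i(x(t_\nu))=\rho_k(t_\nu)$. If $p_{ij}>0$, then $p_{ij}(t_\nu)>0$ for large $\nu$, and \eqref{eq:tie} applies to $i$ and $j$ at time $t_\nu$. In the limit we obtain
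\begin{equation}\label{eq:expand}
(y_i-y_j)\cdot(v_i-v_j)\geq0\qquad\text{if }i\in S\setminus S'\text{ and }p_{ij}>0.
\end{equation}

We now treat the classes $D\subseteq S\setminus S'$ in order. Assume that $v_j=0$ whenever $j\notin D$ is the end of an arc from $D$. By \eqref{eq:expand}, \eqref{eq:grad} and \eqref{eq:v},
\begin{align*}
0&\leq\sum_{\{i,j\}\in\EE_D}c_{ij}(y_i-y_j)\cdot(v_i-v_j)\\
&=\sum_{i\in D}\nabla_{z_i}E_D(y)\cdot v_i=-\frac1{a(r)}\sum_{i\in D}\mu_i\|v_i\|^2.
\end{align*}
Thus $v$ vanishes on $D$ and, by induction, on $S$. Consequently $w_k(t_\nu)\to0$ and, by \eqref{eq:v}, $(y_i)_{i\in S}\in\BB_S$. Finally, $r=\max_{i\in S}r_i(y)$ is the length of an arc from $S$ to $S\cup(V\setminus U)$, so $r\in Z$. All three conclusions therefore hold at $t_\nu$ for large $\nu$, which is a contradiction.
\end{proof}

We can now prove part (ii) of Theorem~\ref{t-circulation}.

\begin{prop}[Convergence]\label{p-conv}
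If $\chi_U(p(t))\to0$ outside a null set of times, then $x(t)$ converges to a Krasovsky equilibrium.
\end{prop}

\begin{proof}
If $U=\emptyset$, convergence follows from Proposition~\ref{p-settled}. Let then $m\geq1$, and remove the null set from $\TT$. Let $L$ be a common bound for all $w_k$ and $|\dot\rho_k|$. We say that a function $g$ \emph{vanishes in mean} if $\int_t^{t+1}|g|\to0$ as $t\to+\infty$. The function $w_0$ does so, because $\|\dot x_i\|\leq a(r_i)r_i\to0$ for settled agents. We assume that $w_{k-1}$ vanishes in mean, for some $1\leq k\leq m$, and prove two claims.

\medskip\noindent
{\bf Claim a)} The function $\rho_k$ converges.

If not, there is an interval $[\alpha,\beta]$, disjoint from the finite set $Z$, with
\[
\liminf\rho_k<\alpha<\beta<\limsup\rho_k.
\]
Apply Lemma~\ref{l-key} with $\eps$ smaller than the distance between $[\alpha,\beta]$ and $Z$. At all large $t\in\TT$ with $\rho_k(t)\in[\alpha,\beta]$, either $\dot\rho_k<-\eta$ or $w_{k-1}>\eta$. In both cases,
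\[
\dot\rho_k\leq-\eta+Hw_{k-1},\qquad\text{where }H=1+L/\eta.
\]
There are arbitrarily late intervals $[s,s']$ on which $\rho_k$ goes from $\alpha$ to $\beta$ without leaving $[\alpha,\beta]$. Setting $q(s)=\sup_{t\geq s}\int_t^{t+1}w_{k-1}$ and integrating, we get
\[
\beta-\alpha\leq-\eta(s'-s)+Hq(s)(s'-s+1).
\]
This is impossible once $Hq(s)<\min\{\eta,\beta-\alpha\}$. Since $q(s)\to0$, the claim follows.

\medskip\noindent
{\bf Claim b)} The functions $\dot\rho_k$ and $w_k$ vanish in mean.

Fix $\eps>0$ and take $\eta$ from Lemma~\ref{l-key}. The lemma and \eqref{eq:rhow} give, for large $t\in\TT$,
\begin{equation}\label{eq:two}
(\dot\rho_k)^+\leq2\eps+\frac L\eta\,w_{k-1},\qquad
w_k\leq\eps+\frac L\eta\,\big(w_{k-1}+|\dot\rho_k|\big).
\end{equation}
Since $\eps$ is arbitrary, the first inequality shows that the positive part $(\dot\rho_k)^+$ vanishes in mean. By Claim a),
\[
\int_t^{t+1}|\dot\rho_k|=2\int_t^{t+1}(\dot\rho_k)^+-\rho_k(t+1)+\rho_k(t)\longrightarrow0.
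\]
The second inequality in \eqref{eq:two} now shows that $w_k$ vanishes in mean.

\medskip
By induction, both claims hold for all $k\leq m$. Recall that $S_m(t)=U$. Given $\eps>0$, take $\eta$ from Lemma~\ref{l-key} with $k=m$. For large $t$, the interval $[t,t+1]$ contains a time of $\TT$ at which $w_{m-1}+|\dot\rho_m|\leq\eta$. At that time, $(x_i)_{i\in U}$ is within $\eps$ of $\BB_U$. The displacement of each agent during $[t,t+1]$ is at most $\int_t^{t+1}w_m$, which tends to zero. Hence every $\omega$-limit point $y$ satisfies $(y_i)_{i\in U}\in\BB_U$. By Proposition~\ref{p-finite}, the $\omega$-limit set is finite. It is also connected, because the solution is bounded and continuous. Thus $x(t)$ has a limit $x^\infty$.

Finally, whether or not $U$ is empty, for each $\delta>0$ and all large $t$ we have $x(t+1)-x(t)\in\overline{co}\,f(B(x^\infty,\delta))$. Letting $t\to+\infty$ gives $0\in K(x^\infty)$.
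\end{proof}

\begin{prop}[Cases without circulation]\label{p-small}
If $|U|\leq2$ or $C$ lies on a line, then $\chi_U(p(t))\to0$ for every choice of the weights. One of these two conditions holds whenever $n=1$ or $N\leq8$.
\end{prop}

\begin{proof}
If $|U|\leq2$, then $\chi_U\equiv0$. Let $C$ lie on a line, and assume that $\chi_U(p(t))$ does not tend to zero. Along a sequence of times, $(x(t),p(t))$ tends to a pair $(y,p)$ with $y\in Q$ and $\chi_U(p)>0$. Thus $p$ has a simple directed cycle through at least three undecided agents. Their positions in $y$ are distinct, and they lie on the line by Proposition~\ref{p-settled}. By \eqref{eq:mono}, all arcs of the cycle have the same length. The predecessor and the successor of an extreme point of the cycle are then on the same side of it and at the same distance from it. Hence their positions coincide, which is a contradiction.

If both conditions fail, then $n\geq2$, $|U|\geq3$ and $|C|\geq3$. This gives $N\geq2|C|+|U|\geq9$.
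\end{proof}

This completes the proof of Theorem~\ref{t-circulation} and of the positive part of Theorem~\ref{t-threshold}.

\begin{remark}[Limits on the line]
If $n=1$, at the limit equilibrium each undecided agent must have a nearest neighbor on both sides. Thus the undecided agents between two consecutive points of $C$ divide that interval into equal parts.
\end{remark}

\begin{remark}[Caratheodory solutions]
The graph of the map $\Gamma_x$ has no cycle of length greater than two \cite[Section 4.2]{CFPR}. Hence Caratheodory solutions have zero circulation, and Proposition~\ref{p-conv} applies to them. Their speeds equal $a(r_i)r_i$ and vanish in mean, so $U=\emptyset$. This recovers the convergence to cluster points proved in \cite{CFPR}.
\end{remark}

\section{Perpetual motion}\label{s-frames}

We now construct solutions along which several ties persist forever, so that the undecided agents move like the joints of a linkage. We first show that every sufficiently slow motion of two specific linkages, near their reference positions, is a Krasovsky solution.

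\subsection{Two frames and their admissible velocities}

Let $n\geq2$, and let $u_0,\ldots,u_n$ be the vertices of a regular simplex with unit edges, centered at the origin. Their common norm is $R=\sqrt{n/(2n+2)}>1/2$. Set $b_i=(1+1/R)u_i$, so that $\|b_i-u_i\|=1$. We define two graphs drawn in $\R^n$, which we call \emph{frames}. Their vertices are called \emph{joints} and \emph{pins}, and their edges are called \emph{bars}; see Figure~\ref{fig}.
\begin{itemize}
\item The \emph{simple frame} has joints $u_0,\ldots,u_n$ and pins $b_0,\ldots,b_n$. Its bars are the edges of the simplex and the \emph{legs} $[u_i,b_i]$.
\item The \emph{double frame} is the union of the simple frame and its mirror image in the hyperplane that bisects $[u_n,b_n]$ orthogonally. Denoting images by primes, we have $u_n'=b_n$ and $b_n'=u_n$. The joints are the $2n+2$ points $u_i,u_i'$. The pins are the $2n$ points $b_i,b_i'$ with $i<n$. The two simplices share the leg $[u_n,u_n']$.
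\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.05,semithick]
\draw (0:0.577)--(120:0.577)--(240:0.577)--cycle;
\foreach \t in {0,120,240}{
 \draw (\t:0.577)--(\t:1.577);
 \fill (\t:1.577) circle (3pt);
 \draw[fill=white] (\t:0.577) circle (2.5pt);}
\begin{scope}[xshift=4.2cm]
\draw (0:0.577)--(120:0.577)--(240:0.577)--cycle;
\foreach \t in {0,120,240}{
 \draw (\t:0.577)--(\t:1.577);
 \draw[fill=white] (\t:0.577) circle (2.5pt);}
\foreach \t in {120,240}{\fill (\t:1.577) circle (3pt);}
\end{scope}
\begin{scope}[xshift=6.354cm]
\draw (180:0.577)--(60:0.577)--(300:0.577)--cycle;
\foreach \t in {60,300}{
 \draw (\t:0.577)--(\t:1.577);
 \fill (\t:1.577) circle (3pt);}
\foreach \t in {60,180,300}{\draw[fill=white] (\t:0.577) circle (2.5pt);}
\end{scope}
\end{tikzpicture}
\caption{The simple and the double frame for $n=2$. Each joint (white) carries one agent, and each pin (black) carries at least two.}
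\label{fig}
\end{figure}

Each joint belongs to $n+1$ bars, exactly one of which is a leg. All bars have length one, and each joint is at distance greater than one from all other vertices not adjacent to it. Indeed, for $i\neq j$ we have $u_i\cdot b_j<0$, hence $\|u_i-b_j\|>\|b_j\|>1$. In the double frame, consider also the coordinate in the direction of $u_n$. It equals $R$ at $u_n$ and is negative at the other vertices on that side of the mirror. It equals $R+1$ at $u_n'$ and exceeds $2R+1$ at the remaining vertices.

A \emph{placement} $y$ assigns a point of $\R^n$ to each vertex of a frame. It is \emph{equilateral} if all bars have the same length. We denote by $y^0$ the placement described above. We assign one agent to each joint and at least two agents to each pin, once and for all, and in this way we regard placements as states of \eqref{eq:model}.

\begin{prop}[All small velocities are admissible]\label{p-free}
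For each of the two frames there are an open neighborhood $\NN$ of $y^0$ in the space of placements and a constant $\delta>0$ with the following property. Let $y\in\NN$ be equilateral and let $\Lambda>0$. Then $K(\Lambda y)$ contains every vector $v$ that vanishes on the agents at the pins and satisfies
\[
\|v_i\|\leq\delta\Lambda\,a(\Lambda/2)\qquad\text{at each joint }i.
\]
\end{prop}

\begin{proof}
Take $\NN$ so small that, in all its placements, the simplices are nondegenerate, all bars are longer than $1/2$, and each joint is closer to its adjacent vertices than to any other vertex. Let $J$ be the set of joints. Let $\mathcal A$ be the affine space of real arrays $(p_{ij})$ with unit row sums, where $i\in J$ and $j$ is a vertex adjacent to $i$. Define the affine map
\[
\Phi_y:\mathcal A\to(\R^n)^J,\qquad \Phi_y(p)_i=\sum_jp_{ij}(y_j-y_i).
\]
For a total order $\prec$ of the bars, let $p^\prec\in\mathcal A$ be the array in which each joint gives weight one to its first bar and weight zero to the others. Let $\PP$ be the convex hull of these arrays. It does not depend on $y$.

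\medskip\noindent
{\bf Step 1) The arrays in $\PP$ give admissible velocities.}
Let $y\in\NN$ be equilateral, with bars of length $\ell$. The lengths of the bars can be given arbitrary small increments by a small change of the placement. To see this, first adjust the edges of each simplex. This is possible because the Gram matrix of the edges at one vertex is positive definite, and is in linear one-to-one correspondence with the squared edge lengths. In the double frame, next translate the second simplex along the shared leg. Finally, move each pin along its leg.

Hence, for each order $\prec$, there are placements $y^\nu\to y$ in which the lengths of the bars increase strictly according to $\prec$. At the state $\Lambda y^\nu$, each joint follows its first bar, while the agents at the pins have zero velocity. The limit of $f(\Lambda y^\nu)$ belongs to $K(\Lambda y)$. By convexity, $K(\Lambda y)$ contains all the vectors
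\begin{equation}\label{eq:adm}
\Lambda\,a(\Lambda\ell)\,\Phi_y(p),\qquad p\in\PP,
\end{equation}
extended by zero to the agents at the pins.

\medskip\noindent
{\bf Step 2) An interior point of $\PP$ is a zero of $\Phi_{y^0}$.}
Let $e,e'$ be two bars at a joint $i$. Take an order that begins with $e,e'$, and exchange these two bars. The choice of $i$ changes from $e$ to $e'$. No other choice changes, since no other joint belongs to both bars. The resulting differences of arrays span all directions of $\mathcal A$, so $\PP$ has nonempty interior in $\mathcal A$.

The average $\bar p$ of $p^\prec$ over all orders is therefore an interior point of $\PP$. All its entries equal $1/(n+1)$. The array $\hat p$ in which every joint selects its leg also belongs to $\PP$, as one sees by putting the legs first. Hence
\[
p^0=\lambda\bar p+(1-\lambda)\hat p,\qquad\lambda=\Big(R+\frac n{n+1}\Big)^{-1}\in(0,1),
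\]
is an interior point of $\PP$. Since $\sum_{j\neq i}(u_j-u_i)=-(n+1)u_i$ and $b_i-u_i=u_i/R$, the component of $\Phi_{y^0}(p^0)$ at the joint $u_i$ is
\[
-\lambda u_i+\Big(\frac\lambda{n+1}+1-\lambda\Big)\frac{u_i}R=0.
\]
By symmetry, the same holds at the joints $u_i'$.

\medskip\noindent
{\bf Step 3) Conclusion.}
In $y^0$, the $n+1$ vertices adjacent to each joint are affinely independent. Thus $\Phi_y$ is invertible for $y$ near $y^0$, and $\Phi_y^{-1}(w)$ is continuous in $(y,w)$. By Step 2, after shrinking $\NN$ we find $\delta>0$ such that $\Phi_y^{-1}(w)\in\PP$ whenever $y\in\NN$ and $\max_i\|w_i\|\leq\delta$. The statement follows from \eqref{eq:adm} and from $a(\Lambda\ell)\geq a(\Lambda/2)$.
\end{proof}

\subsection{A periodic solution with nine agents}

The following example completes the proof of Theorem~\ref{t-threshold}.

\begin{example}[Periodic solution]\label{ex-nine}
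Identify $\R^2$ with $\mathbb C$ and set
\[
\zeta=e^{2\pi\mathrm i/3},\qquad z(\theta)=\frac{\sqrt3\,e^{\mathrm i\theta}-1}2.
\]
Place two agents at each of the points $1,\zeta,\zeta^2$, and one agent at each of the points $z(\theta),\zeta z(\theta),\zeta^2z(\theta)$. This is a placement of the simple frame. It is equilateral for every $\theta$, because
\[
|z(\theta)-1|^2=3-\tfrac{3\sqrt3}2\cos\theta=3|z(\theta)|^2=|\zeta z(\theta)-z(\theta)|^2.
\]
For $\theta=0$ it equals $\Lambda y^0$, where $u_k=\zeta^k/\sqrt3$ and $\Lambda=(3-\sqrt3)/2$.

Now let $\theta(t)=\eps\sin t$. The pins are at rest and the joints have speed at most $\eps$. By Proposition~\ref{p-free}, for all small $\eps>0$ this nonconstant periodic curve is a Krasovsky solution with $N=9$.

For $N>9$, we put the additional agents at a pin. For $n>2$, we identify $\R^2$ with a plane in $\R^n$. On configurations in this plane, $f$ restricts to the planar vector field, so planar Krasovsky solutions remain Krasovsky solutions.
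\end{example}

\begin{remark}[Lyapunov functions and equilibria]
For $n\geq2$ and $N\geq9$, the example shows that no function of the state decreases strictly along all moving Krasovsky solutions. Moreover, small constant values of $\theta$ give a continuum of Krasovsky equilibria with the same three clusters. Thus Proposition~\ref{p-finite} is false without the condition $\chi_U(p)=0$.
\end{remark}

\subsection{Arbitrary trajectories of one agent}

In the double frame, the first simplex carries the agent whose motion is prescribed. The second one acts as a movable support, once one of its legs has been tilted.

\begin{prop}[A freely moving joint]\label{p-section}
Let $\NN$ be the neighborhood given by Proposition~\ref{p-free} for the double frame. There exist $\eps>0$ and a smooth Lipschitz map $\sigma:B(0,\eps)\subset\R^n\to\NN$ such that each placement $\sigma(\xi)$ is equilateral, its pins do not depend on $\xi$, and it places the joint $u_0$ at the point $u_0+\xi$.
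\end{prop}

\begin{proof}
Let $o'$ be the center of the second simplex. Move the pin $b_0'$ slightly on the unit sphere around $u_0'$, so that it leaves the line through $o'$ and $u_0'$. The placement remains equilateral and in $\NN$. From now on, all pins are fixed. For small $\xi$ we set $\ell=\|u_0+\xi-b_0\|$, and we look for joints of the form
\[
y_i=u_0+\xi+\ell\,O(u_i-u_0),\qquad y_i'=o'+\tau+\ell\,O'(u_i'-o'),\qquad 0\leq i\leq n,
\]
with $O,O'\in SO(n)$ near the identity and $\tau\in\R^n$ near zero. The edges of both simplices and the leg $[y_0,b_0]$ have length $\ell$. It remains to give the same length to the other legs. All derivatives below are taken at $\xi=\tau=0$ and $O=O'=\mathrm{Id}$.

We first solve $\|y_i-b_i\|=\ell$ for $1\leq i\leq n-1$. The derivative of the $i$-th length with respect to $O$, in the direction of a skew-symmetric matrix $\Omega$, is
\[
-\frac{u_i}R\cdot\Omega(u_i-u_0)=\frac1R\,u_i\cdot\Omega u_0.
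\]
The vector $\Omega u_0$ ranges over the orthogonal complement of $u_0$, and $u_0,\ldots,u_{n-1}$ form a basis of $\R^n$. Hence these $n-1$ derivatives can take arbitrary values. The implicit function theorem gives a smooth solution $O(\xi)$ with $O(0)=\mathrm{Id}$. In particular, $y_n$ is now a smooth function of $\xi$.

We then consider the $n+1$ legs of the second simplex, including $[y_n',y_n]$. Let $e_i$ be the unit vector that points from $u_i'$ along its leg when $\xi=0$. The derivative of the $i$-th length with respect to $(\tau,O')$, in the direction $(h,\Omega)$, is
\[
-e_i\cdot h-e_i\cdot\Omega(u_i'-o').
\]
For $1\leq i\leq n$, the vector $e_i$ is parallel to $u_i'-o'$, so the second term vanishes. Since $e_1,\ldots,e_n$ form a basis, the choice of $h$ gives arbitrary values to these $n$ derivatives. The vector $e_0$ is not parallel to $u_0'-o'$, so the choice of $\Omega$ then gives an arbitrary value to the remaining one. The implicit function theorem provides smooth solutions $\tau(\xi)$ and $O'(\xi)$, with $\tau(0)=0$ and $O'(0)=\mathrm{Id}$. Restricting $\xi$ to a small ball concludes the proof.
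\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-universal}]
We have already observed that Krasovsky solutions are bounded and Lipschitz continuous. Since the model is invariant under translations, it remains to prove the last statement of the theorem.

The double frame has $2n+2$ joints and $2n$ pins, so it accommodates any number $N\geq6n+2$ of agents. We assign agent $1$ to the joint $u_0$. Let $\delta$ be given by Proposition~\ref{p-free}, let $\eps$ and $\sigma$ be given by Proposition~\ref{p-section}, and let $L_\sigma$ be the Lipschitz constant of $\sigma$. Since $a$ is positive on $(0,+\infty)$ and nondecreasing, we can fix $\Lambda$ so large that
\[
M<\eps\Lambda,\qquad L_\sigma M\leq\delta\Lambda\,a(\Lambda/2).
\]
For a curve $\gamma$ as in the statement, consider the placement $\Lambda\sigma(\gamma(t)/\Lambda)$. Its pins are at rest, and its joints have speed at most $L_\sigma M$ almost everywhere. By Proposition~\ref{p-free}, it is a Krasovsky solution. After translating all agents by $-\Lambda u_0$, we obtain a Krasovsky solution with $x_1(t)=\gamma(t)$ for all $t\geq0$. Its initial condition is the translate of $\Lambda\sigma(0)$, which does not depend on $\gamma$.
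\end{proof}

\begin{remark}[More than one neighbor]
Given $\kappa\geq2$, replace each agent with $\kappa$ coincident, consecutively numbered copies. In the model of \cite{CFPR} with $\kappa$ neighbors, a copy of an agent $i$ with $r_i>0$ interacts with the other $\kappa-1$ copies of $i$ and with one copy of $\Gamma_x(i)$. If $r_i=0$, its velocity is zero. In both cases the velocity is $f_i(x)$, so every Krasovsky solution of \eqref{eq:model} yields one of that model. Thus, for $n\geq2$, that model has nonconstant periodic Krasovsky solutions with $9\kappa$ agents, and with $(6n+2)\kappa$ agents one of them can trace any bounded Lipschitz curve.
\end{remark}

\section{Future directions}

For the topological model with one neighbor, perpetual motion needs three clusters that are not aligned, three undecided agents, and a circulation that does not die out. Nine agents in the plane meet these requirements, and fourteen allow one opinion to follow any bounded Lipschitz curve.

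The following questions are not settled here.
\begin{itemize}
\item What is the Hausdorff dimension of the set of initial conditions that admit a non-convergent Krasovsky solution?
\item In our examples each undecided agent mixes at least three opinions. Does a solution converge if, at almost every time, each agent mixes at most two?
\item The smoothed weights $p_{ij}\propto e^{-\beta\|x_i-x_j\|}$ have zero circulation. Does every limit of the smoothed trajectories, as $\beta\to+\infty$, converge for large times?
\item What is the smallest $N$ for which the conclusion of Theorem~\ref{t-universal} holds in dimension $n$?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AS} J.~C. Alexander and T.~I. Seidman. Sliding modes in intersecting switching surfaces, I: Blending. \emph{Houston J. Math.}, 24:545--569, 1998.

\bibitem{Aydogdu} A.~Aydo\u{g}du, M.~Caponigro, S.~McQuade, B.~Piccoli, N.~Pouradier Duteil, F.~Rossi, and E.~Tr\'elat. Interaction network, state space, and control in social dynamics. In \emph{Active Particles, Volume 1}, pages 99--140. Springer, 2017.

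\bibitem{BBK} Y.~Baryshnikov, P.~Bubenik, and M.~Kahle. Min-type Morse theory for configuration spaces of hard spheres. \emph{Int. Math. Res. Not.}, 2014(9):2577--2592, 2014.

\bibitem{BHT} V.~D. Blondel, J.~M. Hendrickx, and J.~N. Tsitsiklis. Continuous-time average-preserving opinion dynamics with opinion-dependent communications. \emph{SIAM J. Control Optim.}, 48(8):5214--5240, 2010.

\bibitem{CF} F.~Ceragioli and P.~Frasca. Continuous and discontinuous opinion dynamics with bounded confidence. \emph{Nonlinear Anal. Real World Appl.}, 13(3):1239--1251, 2012.

\bibitem{CFPR} F.~Ceragioli, P.~Frasca, B.~Piccoli, and F.~Rossi. Generalized solutions to opinion dynamics models with discontinuities. In \emph{Crowd Dynamics, Volume 3}, pages 11--47. Springer, 2021. Numbering as in arXiv:2105.13159.

\bibitem{CFR} F.~Ceragioli, P.~Frasca, and W.~S. Rossi. Modeling limited attention in opinion dynamics by topological interactions. arXiv:2003.08620, 2020.

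\bibitem{Connelly} R.~Connelly. Rigidity and energy. \emph{Invent. Math.}, 66:11--33, 1982.

\bibitem{CB} J.~Cort\'es and F.~Bullo. Coordination and geometric optimization via distributed dynamical systems. \emph{SIAM J. Control Optim.}, 44(5):1543--1574, 2005.

\bibitem{ET} S.~R. Etesami and B.~Touri. Heterogeneous Hegselmann--Krause dynamics need not converge. arXiv:2610.20783, 2026.

\bibitem{Filippov} A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{FR} P.~Frasca and F.~Rossi. Caratheodory solutions and their associated graphs in opinion dynamics with topological interactions. In \emph{International Symposium on Mathematical Theory of Networks and Systems}, 2022.

\bibitem{Hajek} O.~H\'ajek. Discontinuous differential equations, I. \emph{J. Differential Equations}, 32:149--170, 1979.

\bibitem{HOW} P.~Hegarty, D.~Ognissanti, and E.~Wedin. Non-convergence in heterogeneous Hegselmann--Krause dynamics: The bounded influence model. arXiv:2610.37246, 2026.

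\bibitem{HK} R.~Hegselmann and U.~Krause. Opinion dynamics and bounded confidence: models, analysis and simulation. \emph{J. Artif. Soc. Soc. Simul.}, 5(3), 2002.

\bibitem{HT} J.~M. Hendrickx and J.~N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. \emph{IEEE Trans. Automat. Control}, 58(1):214--218, 2013.

\bibitem{Kelly} F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{Kempe} A.~B. Kempe. On a general method of describing plane curves of the $n$th degree by linkwork. \emph{Proc. London Math. Soc.}, 7:213--216, 1876.

\bibitem{PR} B.~Piccoli and F.~Rossi. Generalized solutions to bounded-confidence models. arXiv:2012.00755, 2020.

\bibitem{TS} S.~Torquato and F.~H. Stillinger. Multiplicity of generation, selection, and classification procedures for jammed hard-particle packings. \emph{J. Phys. Chem. B}, 105:11849--11853, 2001.

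\end{thebibliography}

\end{document}
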